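\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,caption}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\setlist[enumerate]{leftmargin=*,itemsep=3pt,topsep=3pt}
\title{Hidden Coverage and the Cost of Early Adoption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A rebate for early adoption competes with the option of waiting to see what others do. We study this problem with $n$ users, two dates, binary private signals, and an uninformed government that commits to an eligibility lottery. We assume that a high-signal user would wait for conclusive news, and that the rebate compensating her for this option does not attract low-signal users. With independent eligibility and any reporting rule, the government must spend this amount per early adopter, up to an additive constant. We construct a lottery over hidden coverage levels under which, for large $n$, an explicit positive share of users adopts early in the unique equilibrium, while total expected spending stays bounded. No programme with vanishing spending per user attains a larger limiting share, and no such programme with fewer hidden levels attains a positive one. We also find the least limiting cost of every larger share below one half, provided that rebates are too small to attract low-signal users or that signal accuracy is at least $9/10$.
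\end{abstract}

\section{Introduction}\label{sec:introduction}

A household with favourable information about a new technology may still prefer to let its neighbours go first. The more of them act on their information, the more it learns by waiting. A subsidy for early adoption therefore works against itself: its success makes delay more attractive. In a large population, it seems that the government must compensate every early adopter for giving up almost conclusive news.

In this paper, we ask how much of this expense can be avoided by hiding eligibility. \citet{LZ} show that hidden eligibility changes what an adoption reveals, and they characterise the best coverage and eligibility report for one early and one late user. Their early user cannot wait. We retain their signals, their uninformed government, and their restriction to early payments, but let each of $n$ users choose between two adoption dates. We then determine how far a government can improve on an independent lottery and a report.

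Let $\bar s$ be the rebate that compensates a high-signal user for the option of learning the state. Throughout, we assume that it is positive and too small to attract a low-signal user. The second condition holds whenever signal accuracy is at least $2/3$. We first show that an independent eligibility lottery costs at least $\bar s$ per early adopter, up to a constant that does not depend on $n$. This is true under opacity, full disclosure, and every form of partial certification. With these instruments, a bounded budget buys a bounded number of early adoptions.

Our main result is that a bounded budget can buy a positive \emph{share} of the population. The government draws coverage from a finite geometric ladder and does not announce the draw. Each user learns only her own offer. High adoption may then reflect either a good technology or wide coverage, which lowers the value of waiting. A bounded expected number of eligible users receive a substantial rebate, and the others need receive nothing. For large $n$ the equilibrium is unique, and every eligible user with a high signal adopts early. With accuracy $0.8$, adoption cost $0.6$, and discount factor $0.9$, about $41$ per cent of high-signal users do so.

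Uniqueness rests on what users infer from their offers. The top of the ladder is full coverage, so an ineligible user can rule out one level. Whatever strategies the others use, the number of adoptions is then informative enough to make her wait, provided that it is not too small. The few substantial rebates guarantee that it is not. Once ineligible users wait, adjacent levels are confounded as designed, and eligible users prefer to act.

We prove two matching lower bounds. First, no programme whose spending per user vanishes attains a larger limiting share, in any equilibrium. This bound allows arbitrary correlation of offers, arbitrary nonnegative rebates, private messages, and public reports. Second, with fewer hidden levels than the ladder uses, the limiting share at vanishing spending per user is zero. Ladders with positive rebates also give the least limiting cost of every larger share below one half. For this last statement we require either that all rebates be too small to attract low-signal users, or that accuracy be at least $9/10$. Our results concern early adoption and rebate spending; we do not solve the full welfare problem.

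\subsection{Related literature}\label{sec:literature}

The closest paper is \citet{LZ}, which leaves both strategic waiting and the observation of a whole cohort outside its analysis. There, a rebate matters only if it induces adoption after a low signal, and reporting serves to preserve imitation. Here, smaller rebates suffice, and the government shapes later inference in order to change the early decision.

The incentive to wait is that of \citet{CG}. Their observation that early investment stays bounded in a large population is the starting point for our Proposition \ref{prop:levels}; see also \citet{Ch}. \citet{HM} study policy in a two-player adoption game with informational externalities. \citet{FI} show that better opportunities for social learning can slow adoption by forward-looking consumers, and \citet{KS} study a designer who responds by controlling the disclosure of evidence. In \citet{KMP}, \citet{CH}, and \citet{BHJ}, the planner likewise controls what agents see of the past. Our government cannot conceal any adoption.

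An offer with no rebate is a correlating device in the sense of \citet{Au}. The use of private offers to obtain a unique equilibrium is related to \citet{HLR}, where agents' efforts are complements. Our users affect one another only through information, and we obtain uniqueness by counting the coverage levels that a user considers possible.

Finally, the logarithm of coverage acts as additive noise in the logarithm of the adoption rate. Geometric noise is familiar from differential privacy \citep{GRS}. \citet{AV} construct noise by iterating a hypothesis-testing constraint, and \citet{AR} use such iteration to bound how concentrated noise can be. We borrow this idea for both the ladder and its lower bound. In our problem, the users choose whether to generate the signal, their offers are informative about the noise, and the constraint comes from their incentives. The proofs below do not rely on results from these papers.

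Section \ref{sec:model} sets out the model, and Section \ref{sec:levels} bounds what programmes with few hidden levels can do. Section \ref{sec:ladder} contains the construction and the general lower bound. Section \ref{sec:implementation} considers implementation and heterogeneous costs, Section \ref{sec:limits} discusses the restrictions, and Section \ref{sec:conclusion} summarises. Longer proofs are in the appendices.

\section{Environment and timing decisions}\label{sec:model}

\subsection{Users, information, and programmes}

There are $n\geq2$ users and a state $\theta\in\{0,1\}$, with both values equally likely. Given the state, users receive independent private signals. A signal is high with probability $a_1=q$ in state one and $a_0=1-q$ in state zero. We call a user an \emph{optimist} if her signal is high and a \emph{pessimist} otherwise. Adopting early yields $\theta-c$ plus any rebate, adopting late yields $\delta(\theta-c)$, and never adopting yields zero, where
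\[
 \tfrac12<c<q<1,\qquad 0<\delta<1 .
\]

The government publicly commits to a \emph{programme}. This is a distribution with finite support over offers $o_1,\dots,o_n$ and a report $m$, drawn independently of the state and signals. Offer $o_i$ specifies a rebate $s_i\geq0$, paid if user $i$ adopts early. Different offers may specify the same rebate, so an offer can also carry a private message.

Each user sees her own signal and offer, and all users simultaneously choose whether to adopt early. Those who wait then see the report and every early decision, and choose whether to adopt late. They do not see other users' offers or the performance of the technology.

Two rebate amounts play a special role:
\begin{equation}
 s_0=q+c-1,\qquad \bar s=\delta q(1-c)-(q-c).\label{eq:rebates}
\end{equation}
The first covers a pessimist's expected loss from adoption. The second is an optimist's gain from waiting if she will learn the state. We assume that
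\begin{equation}
 0<\bar s<s_0.\label{eq:assumption}
\end{equation}
Without the first inequality, optimists would have no reason to wait. Since $\bar s<c(1-q)$, the second inequality holds whenever $q(1+c)\geq1$, and hence whenever $q\geq2/3$.

\subsection{Equilibrium and spending}

\begin{definition}
An equilibrium of a programme is a Bayesian Nash equilibrium of the early decisions, in which users randomise independently and a user who waits makes an optimal late decision. We write $e$ for the expected share of users who adopt early, and $B$ for expected rebate payments per user.
\end{definition}

Strategies may be asymmetric. Uniqueness refers to early decisions after offers of positive probability. A late decision affects no other user, and a user's early deviation does not change what she observes about the others. Beliefs at impossible histories therefore play no role. Total expected spending is $nB$.

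\subsection{The option to wait}

Define
\begin{equation}
 t=\frac{1-q}{q},\quad \kappa=\frac{c(1-q)}{q(1-c)},\quad
 \Lambda=\delta c(1-q),\quad D(s)=\frac{(1-\delta)(q-c)+s}{\Lambda}.
 \label{eq:notation}
\end{equation}
Then $t<\kappa<1$ and $0<D(0)<D(\bar s)=1$. A \emph{late rule} $\varphi$ gives the probability of declining as a function of the report and the others' early decisions. Write $\E_\theta$ and $\Prb_\theta$ for expectation and probability in state $\theta$. Given the others' strategies, let
\begin{equation}
 \Gamma_i(o_i)=\max_\varphi\big\{\E_0[\varphi\mid o_i]-\kappa^{-1}\E_1[\varphi\mid o_i]\big\}\in[0,1].
 \label{eq:Gamma}
\end{equation}
This is the value of being able to decline, normalised to equal one under full information.

\begin{lemma}\label{lem:wait}
An optimist's gain from waiting rather than adopting early is $\Lambda\{\Gamma_i(o_i)-D(s_i)\}$. If early adoption is a best response for a pessimist with offer $o_i$, then $s_i\geq s_0$, and early adoption is the unique best response after a high signal and the same offer.
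\end{lemma}

\begin{proof}
Let $p$ be the user's belief after her signal; her offer does not change it. Relative to waiting and using $\varphi$, early adoption gains
\[
 s_i+p(1-c)\{1-\delta+\delta\E_1[\varphi\mid o_i]\}
    -(1-p)c\{1-\delta+\delta\E_0[\varphi\mid o_i]\}.
\]
Setting $p=q$ and minimising over $\varphi$ gives the first claim. The expression is strictly increasing in $p$, and so is its minimum over the finitely many deterministic rules. Finally, a pessimist obtains $s_i-s_0$ by adopting early and at least zero by waiting.
\end{proof}

By Lemma \ref{lem:wait}, an equilibrium strategy can be represented by a \emph{plan}, drawn privately after the offer and before the signal. A user is \emph{responsive} if she plans to adopt early only after a high signal, and \emph{unconditional} if she plans to adopt early after either signal. Otherwise she plans to wait. Let $I_i$ indicate that $i$ is responsive, and let $Z$ and $V$ count responsive and unconditional users. Plans are independent of the state and signals, so
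\begin{equation}
 ne=\tfrac12\E Z+\E V,\qquad
 nB\geq\tfrac12\sum_i\E[I_is_i]+s_0\E V.\label{eq:accounts}
\end{equation}

\section{Hidden levels and the price of an adoption}\label{sec:levels}

\subsection{The information in the number of adoptions}

\begin{definition}\label{def:levels}
A programme has at most $L$ hidden levels if the government's draw can include a variable $k$ with at most $L$ values and a function $U$ of the report, such that offers are independent across users conditional on $(U,k)$.
\end{definition}

An independent eligibility lottery has one level, whatever its report: take $U$ constant. So does a lottery whose coverage is random but published. Any programme that discloses all offers also has one level, with $U$ equal to the list of offers. Define
\begin{equation}
 d_L=\frac1{1+\kappa^{-1}+\dots+\kappa^{-(L-1)}},\qquad
 \sigma_L=\Lambda d_L-(1-\delta)(q-c),\qquad
 \gamma=\frac1{(q-\frac12)^2}.\label{eq:sigma}
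\end{equation}
Thus $D(\sigma_L)=d_L$. The sequence $\sigma_L$ starts at $\sigma_1=\bar s$, strictly decreases, and is eventually negative.

Conditional on $(U,k)$, let $M_{-i}$ and $Q_{-i}$ be the expected numbers of responsive and unconditional users other than $i$. Put
\begin{equation}
 \varepsilon_i=\min\left\{1,\frac{\gamma(M_{-i}+Q_{-i})}{M_{-i}^2}\right\},\label{eq:error}
\end{equation}
with $\varepsilon_i=1$ if $M_{-i}=0$. Let $N_{-i}$ be the number of other users who adopt early.

\begin{lemma}\label{lem:levels}
Suppose that offers are independent given $(U,k)$, that $U$ is a function of the report, and that the other users follow plans. Suppose also that, given $o_i$ and any value of $U$, at most $L$ values of $k$ have positive probability. Then an optimist with offer $o_i$ gains at least
\[
 \sigma_L-s_i-\E[\varepsilon_i\mid o_i]
\]
by waiting.
\end{lemma}

\begin{proof}
Condition on $o_i$ and $U$. Since $\sigma_L$ decreases, we may assume that exactly $L$ levels are possible. Label them $1,\dots,L$ so that the values $b_k$ of $Q_{-i}+M_{-i}/2$ are nondecreasing. Let $F_j$ be the probability that $k\leq j$, and let $\bar\varepsilon$ be the conditional mean of $\varepsilon_i$.

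Given $k$ and $\theta$, the count $N_{-i}$ is a sum of independent Bernoulli variables. Its mean is $Q_{-i}+a_\theta M_{-i}$, and its variance is at most $Q_{-i}+M_{-i}$. Chebyshev's inequality bounds both $\Prb_0(N_{-i}>b_k\mid k)$ and $\Prb_1(N_{-i}\leq b_k\mid k)$ by $\varepsilon_i$.

Consider the rule that declines when $N_{-i}\leq b_j$. It declines with probability at least $F_j-\bar\varepsilon$ in state zero and at most $F_{j-1}+\bar\varepsilon$ in state one. The value $\Gamma^U$ of \eqref{eq:Gamma} conditional on $U$ therefore satisfies
\[
 \Gamma^U+(1+\kappa^{-1})\bar\varepsilon\geq F_j-\kappa^{-1}F_{j-1},\qquad j=1,\dots,L.
\]
Multiply by $\kappa^{j-L}$ and sum. The right side telescopes to $F_L=1$, so $\Gamma^U\geq d_L-(1+\kappa^{-1})\bar\varepsilon$. The user observes $U$ before her late decision, and $U$ is independent of the state. Hence $\Gamma_i(o_i)\geq\E[\Gamma^U\mid o_i]$. The claim follows from Lemma \ref{lem:wait} and $\Lambda(1+\kappa^{-1})=\delta\{c(1-q)+q(1-c)\}\leq1$.
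\end{proof}

The term $\sigma_L$ does not depend on the locations or probabilities of the levels, or on the others' strategies. We use this fact twice: first to bound spending, and then to exclude unwanted equilibria.

\subsection{Programmes with few levels}

\begin{proposition}\label{prop:levels}
Assume \eqref{eq:assumption}. For every $n$, every programme with at most $L$ hidden levels, and every equilibrium,
\begin{equation}
 nB\geq\sigma_L\,ne-C_0,\qquad C_0=2\gamma+\frac{\gamma}{4(s_0-\bar s)}.\label{eq:price}
\end{equation}
\end{proposition}

The proof is in Appendix \ref{app:levels}. With no programme, \eqref{eq:price} bounds the expected number of early adopters by $C_0/\bar s$. With an independent lottery, each further adoption costs at least $\bar s$, and no reporting rule lowers this price. Hiding individual eligibility does little because a large population reveals its adoption rate, and known coverage makes that rate easy to interpret. The bound ceases to restrict adoption only when there are enough hidden levels that $\sigma_L\leq0$.

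\section{Hidden coverage and the least cost of early adoption}\label{sec:ladder}

\subsection{A ladder of coverage levels}

Fix $s$ with $0<D(s)<1$, which includes every $s\in[0,\bar s)$. Let $K=K(s)\geq1$ be the largest $L$ such that $\sigma_L>s$, and write $D=D(s)$. Set
\begin{equation}
 S_0=1,\qquad S_k=\kappa^k\left(1-\frac{D}{d_k}\right)\quad(1\leq k\leq K),\qquad S_{K+1}=0.
 \label{eq:S}
\end{equation}
Since $d_1=1$, $1/d_{k+1}-1/d_k=\kappa^{-k}$, and $d_{K+1}\leq D<d_K$, we have
\begin{equation}
 S_k-\kappa^{-1}S_{k+1}=D\quad(0\leq k<K),\qquad 0<S_K\leq D.\label{eq:recursion}
\end{equation}
The weights $w_k=S_k-S_{k+1}$, for $0\leq k\leq K$, are thus positive and sum to one. Define $x(s)$ by
\begin{align}
 \frac1{x(s)}=\sum_{k=0}^Kw_kt^{-k}
 &=1+(1-t)\sum_{k=1}^Kt^{-k}S_k\notag\\
 &=1+\frac{2q-1}{q}\sum_{k\geq1}\left(\frac c{1-c}\right)^k\left(1-\frac{D(s)}{d_k}\right)_+.
 \label{eq:x}
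\end{align}
On $[0,\bar s)$ this function is continuous and strictly increasing, with $x(0)>0$ and limit one at $\bar s$.

Choose a rebate $\hat s\in(\bar s,s_0)$ and a constant
\begin{equation}
 \nu>\frac{2\gamma}{t^K\sigma_K}.\label{eq:nu}
\end{equation}
For $s\in[0,\bar s)$ and $n>\nu$, the \emph{ladder with rebate $s$} is the following programme.
\begin{enumerate}
\item The government draws $k\in\{0,\dots,K\}$ with probability $p_k=x(s)w_kt^{-k}$.
\item Given $k$, users are independently eligible with probability $t^k$.
\item Each eligible user independently becomes a \emph{seed} with probability $\nu/n$. Seeds are offered $\hat s$, other eligible users are offered $s$, and ineligible users are offered nothing.
\item Each user learns which of the three groups she belongs to. There is no report.
\end{enumerate}
Expected coverage is $x(s)$. The expected number of seeds is $x(s)\nu$, whatever the size of the population. When $s=0$, ordinary eligibility is simply an invitation to adopt early.

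\subsection{A bounded budget induces a positive share}

\begin{theorem}\label{thm:ladder}
Assume \eqref{eq:assumption}, and let $s\in[0,\bar s)$ and $n>\nu$. The ladder with rebate $s$ has a unique equilibrium. A user adopts early if and only if she is eligible and has a high signal, and every early decision is strict. Moreover,
\begin{equation}
 e=\frac{x(s)}2,\qquad nB=\frac{x(s)}2\{ns+\nu(\hat s-s)\}.\label{eq:outcome}
\end{equation}
In particular, at $s=0$ the expected share $x(0)/2>0$ adopts early, and total expected spending does not depend on $n$.
\end{theorem}

\begin{proof}
Consider any equilibrium.

\emph{Step 1: pessimists wait.} Every rebate is at most $\hat s<s_0$.

\emph{Step 2: optimistic seeds adopt.} For them, $D(\hat s)>1\geq\Gamma_i$.

\emph{Step 3: ineligible optimists wait.} Coverage is one at $k=0$, so an ineligible user considers only $K$ levels possible. By the first two steps, at every level $Q_{-i}=0$ and
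\[
 M_{-i}\geq(n-1)t^K\nu/n\geq t^K\nu/2.
\]
Lemma \ref{lem:levels}, with $U$ constant, shows that she gains at least $\sigma_K-2\gamma/(t^K\nu)$ by waiting. This is positive by \eqref{eq:nu}, since $\sigma_K>s\geq0$.

\emph{Step 4: the remaining eligible optimists adopt.} Such a user assigns level $k$ a probability proportional to $p_kt^k$, and hence equal to $w_k$. Let $\pi_j$ be the probability that user $j$ adopts early when eligible and optimistic. By Steps 1 and 3, given $(\theta,k)$ the other users adopt independently, with probabilities
\[
 a_\theta t^k\pi_j=(1-q)t^{k-\theta}\pi_j .
\]
The distribution of their decisions depends on $(\theta,k)$ only through $l=k-\theta$. For a late rule, let $\varphi_l$ be the probability of declining given $l$. With $w_{-1}=w_{K+1}=0$, its value in \eqref{eq:Gamma} is
\begin{equation}
 \sum_{l=-1}^K(w_l-\kappa^{-1}w_{l+1})\varphi_l
 =-\kappa^{-1}w_0\varphi_{-1}+(D-S_K)\varphi_{K-1}+S_K\varphi_K\leq D,
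 \label{eq:laddervalue}
\end{equation}
where we have used \eqref{eq:recursion}. Equality would require $\varphi_{-1}=0$ and $\varphi_K=1$. This is impossible, because the event that no other user adopts has positive probability under both values of $l$. Thus $\Gamma_i<D(s)$, and she strictly prefers to adopt.

Only the stated profile can therefore be an equilibrium. It satisfies the premises of each step, so each of its decisions is a strict best response. A signal is high with probability $1/2$, which gives \eqref{eq:outcome}.
\end{proof}

The spacing of the ladder makes a good technology with coverage $t^{k+1}$ look like a bad technology with coverage $t^k$. The probabilities make this ambiguity as cheap as possible. For $k\leq K-2$, we have $p_{k+1}/p_k=c/(1-c)$. An outside observer who learns the common adoption rate then has posterior exactly $c$, which is the credibility threshold of \citet{LZ}. An eligible optimist can gain by declining only at the two lowest adoption rates. Her own eligibility makes these rates less likely. An ineligible optimist draws the opposite inference from her offer and waits.

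\subsection{No programme does better}

The next result places no restriction on the number of hidden levels or on the report. It applies to the government's preferred equilibrium as well as to all others.

\begin{theorem}\label{thm:lower}
Let $s\in[0,\bar s)$. There is a constant $C$, depending only on $(q,c,\delta,s)$, such that the following statements hold for every $n$, every programme, and every equilibrium.
\begin{enumerate}[label=(\roman*)]
\item Early adoption satisfies
\[
 e\leq\frac{x(0)}2+C\left(B+\frac1{\sqrt n}\right).
\]
\item Suppose that all rebates are below $s_0$, or that $q\geq9/10$. Then
\[
 e\geq\frac{x(s)}2\quad\Longrightarrow\quad B\geq\frac{s\,x(s)}2-\frac C{\sqrt n}.
\]
\end{enumerate}
\end{theorem}

Appendix \ref{app:lower} gives the proof. Its idea is that a responsive user could wait and decline whenever adoption falls below a cutoff. To deter this, a low count must often arise in the good state. The programme must therefore sometimes have fewer responsive users. Those draws produce still lower counts in the bad state, which invite a lower cutoff. Repeating the argument forces the weights \eqref{eq:S} on any programme.

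Theorems \ref{thm:ladder} and \ref{thm:lower} identify $x(0)/2$ as the largest limiting share attainable with vanishing spending per user. Under either condition in (ii), they also identify $s\,x(s)/2$ as the least limiting cost of the share $x(s)/2$. These shares fill the interval $[x(0)/2,1/2)$. Requiring a unique equilibrium adds nothing to the limiting cost per user, and allowing certification subtracts nothing from it.

The ladder is also as short as possible. By Proposition \ref{prop:levels}, a programme with at most $K(0)$ hidden levels has $e\leq(B+C_0/n)/\sigma_{K(0)}$. The ladder with zero rebate uses $K(0)+1$. More generally, each positive price $\sigma_L$ in \eqref{eq:price} is exact. For $L\geq2$, the ladder with rebate $\sigma_L$ has $L$ levels and spends $\sigma_Lne$ plus a constant. For $L=1$, offering everyone $\bar s$ supports adoption by all optimists.

\subsection{An example and comparative statics}

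Let $q=4/5$, $c=3/5$, and $\delta=9/10$. Then $t=1/4$, $\kappa=3/8$, $D(0)=5/27$, and $K(0)=2$. Table \ref{tab:example} shows the effect of adding levels. One hidden alternative to full coverage cuts the rebate by almost nine tenths, and a second removes it.

\begin{center}\begin{minipage}{\textwidth}\centering
\captionof{table}{Rebates and early adoption with one, two, and three levels}\label{tab:example}
\small
\begin{tabular}{@{}ccccc@{}}
\toprule
Levels & Ordinary rebate & Coverage & Probabilities & Share of optimists\\
\midrule
1 & $0.088$ & $1$ & $1$ & $1$\\[2pt]
2 & $\approx0.0095$ & $1,\ \frac14$ & $\frac25,\ \frac35$ & $\frac{11}{20}$\\[3pt]
3 & $0$ & $1,\ \frac14,\ \frac1{16}$ & $\frac{50}{177},\ \frac{75}{177},\ \frac{52}{177}$ & $\frac{24}{59}$\\
\bottomrule
\end{tabular}
\end{minipage}\end{center}

Greater patience lowers $D(0)$ and hence $x(0)$. As $\delta$ falls to the value at which $\bar s=0$, the share $x(0)$ tends to one. At the other extreme, for fixed $q$ and $c$, formula \eqref{eq:x} gives
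\begin{equation}
 x(0)\asymp(1-\delta)^{\alpha}\quad\text{as }\delta\uparrow1,\qquad
 \alpha=\frac{\log\{c/(1-c)\}}{\log(1/\kappa)},\label{eq:power}
\end{equation}
where $\asymp$ denotes equality up to bounded positive factors. Indeed, $(1-\kappa)\kappa^{k-1}\leq d_k\leq\kappa^{k-1}$, so $\kappa^{K}\asymp D(0)\asymp1-\delta$. The last sum in \eqref{eq:x} is at most a constant times $\{c/(1-c)\}^K$. Its term $k=K-1$ is of this order, because $D(0)/d_{K-1}<d_K/d_{K-1}\leq\kappa$. The number of levels required therefore grows only logarithmically in $1/(1-\delta)$.

\section{Implementation and heterogeneous costs}\label{sec:implementation}

\subsection{The role of the seeds}

Seeds are needed only for uniqueness. Without them, the profile in Theorem \ref{thm:ladder} is still a strict equilibrium for large $n$, since under that profile $M_{-i}\geq(n-1)t^K$ in Step 3. This argument requires only $0\leq s<\min\{\bar s,s_0\}$. The proof of Theorem \ref{thm:lower} does not use $\bar s<s_0$ either. If the government can select the equilibrium, $x(0)/2$ is therefore the exact limiting share whenever $\bar s>0$.

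Some payment is nevertheless necessary to guarantee this share. If every rebate is zero, users can ignore their offers and play an equilibrium of the game without a programme. Offers and reports are then independent of the state and of everyone's actions, so this remains an equilibrium. Under \eqref{eq:assumption}, it has at most $C_0/\bar s$ early adopters in expectation.

\subsection{Uniform margins and private costs}

In Theorem \ref{thm:ladder}, an ordinary eligible user's strict preference can be very small when $n$ is large. A slightly more cautious lottery gives her a margin independent of $n$. It also shows that the result does not require identical users.

\begin{proposition}\label{prop:costs}
Assume \eqref{eq:assumption}. Let $s\in[0,\bar s)$, and let $s'<s$ satisfy $D(s')>0$ and $\sigma_K>0$, where $K=K(s')$. Draw coverage from the lottery for $s'$, but pay ordinary eligible users $s$. Take $\nu\geq4\gamma/(t^K\sigma_K)$ and $n>\nu$. Suppose that users have private costs $c_i$, independent of one another and of all other variables, with
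\begin{equation}
 |c_i-c|<\min\{s_0-\hat s,\ \hat s-\bar s,\ \sigma_K/2,\ s-s'\}.\label{eq:margins}
\end{equation}
Then, in the unique equilibrium, exactly the eligible optimists adopt early, and $e=x(s')/2$.
\end{proposition}

\begin{proof}
From a user's perspective, the others' costs act as independent randomisation. At cost $c$, the four steps in the proof of Theorem \ref{thm:ladder} give payoff margins at least equal to the four terms in \eqref{eq:margins}, respectively. For any late rule, changing her cost to $c_i$ changes the difference between adopting and waiting by at most $|c_i-c|$. Each step therefore holds strictly for every cost type.
\end{proof}

If $s>0$, every $s'\in[0,s)$ is admissible. If $s=0$, every negative $s'$ sufficiently close to zero is admissible, unless some $\sigma_L$ equals zero. Apart from this boundary case, a bounded budget attains shares arbitrarily close to $x(0)/2$ under sufficiently small cost heterogeneity.

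\section{Application and limits of hidden coverage}\label{sec:limits}

The ladder can be read as a pilot that contacts households individually and does not announce how many it has contacted. The administrator publishes the lottery and commits to it. Households must be unable to learn the realised coverage from a register, from a budget statement, or by comparing many offers. Here even the publication of aggregate coverage restores the price $\bar s$. The administrator must also know $q$ to space the levels. Our sufficient population size is large: \eqref{eq:nu} gives about $38{,}000$ in the example. We have not tried to optimise this constant.

Faster adoption need not raise welfare, since early adopters forgo information. Suppose, as in \citet{LZ}, that every adoption creates an external benefit $\eta>0$ and an early adoption creates an additional $\tau$. Ignore administrative costs and keep total spending bounded. A programme with at most $K(0)$ levels then gives welfare per user of at most $(1-c)/2+\eta+O(1/n)$. The ladder with zero rebate gives at least $\tau x(0)/2-O(1/n)$, because equilibrium payoffs are nonnegative. The ladder is thus better for large $n$ whenever $\tau x(0)>1-c+2\eta$. This is only a sufficient condition, and we do not claim that the ladder maximises welfare.

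Two further questions remain open. When $q<9/10$ and rebates may attract pessimists, we have not determined the exact cost of shares above $x(0)/2$. Theorem \ref{thm:lower}(i) shows that it grows at least linearly in the excess share. We have also allowed only two dates. With a longer horizon, late adoptions would reveal more information and raise the value of waiting, so the construction would need a new analysis.

\section{Conclusion}\label{sec:conclusion}

When users can wait, independent eligibility leaves the government paying for the full option value of social learning, whatever it reports. Uncertainty about aggregate coverage changes the order of this expense. In our two-date model, under \eqref{eq:assumption}, a finite ladder and a bounded expected number of rebates make a positive share of a large population adopt early in the unique equilibrium. At vanishing spending per user, that share cannot be raised and the number of hidden levels cannot be reduced.

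\appendix

\section{Proof of Proposition \ref{prop:levels}}\label{app:levels}

\begin{proof}
By Lemma \ref{lem:levels}, a user is responsive with positive probability only after offers with $s_i\geq\sigma_L-\E[\varepsilon_i\mid o_i]$. Let $\rho_i=\E[I_i\mid U,k]$. Given her offer, her plan is independent of $(U,k)$, and $\varepsilon_i$ is a function of $(U,k)$. Thus $\E[I_i\E[\varepsilon_i\mid o_i]]=\E[\rho_i\varepsilon_i]$, and
\begin{equation}
 \sum_i\E[I_is_i]\geq\sigma_L\E Z-\E\sum_i\rho_i\varepsilon_i.\label{eq:summed}
\end{equation}

Write $M=\sum_i\rho_i$ and $Q=\E[V\mid U,k]$. If $M<2$, then $\sum_i\rho_i\varepsilon_i<2\leq4\gamma$. If $M\geq2$, then $M_{-i}\geq M/2$ for every $i$, and \eqref{eq:error} gives
\[
 \sum_i\rho_i\varepsilon_i\leq\min\left\{M,\ 4\gamma+\frac{4\gamma Q}{M}\right\}
 \leq4\gamma+2\sqrt{\gamma Q}.
\]
By Jensen's inequality, the last expectation in \eqref{eq:summed} is at most $4\gamma+2\sqrt{\gamma\E V}$. Substitution into \eqref{eq:accounts} yields
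\[
 nB\geq\sigma_L\,ne+(s_0-\sigma_L)\E V-\sqrt{\gamma\E V}-2\gamma.
\]
Finally, $\sigma_L\leq\bar s<s_0$, and $(s_0-\bar s)u-\sqrt{\gamma u}\geq-\gamma/\{4(s_0-\bar s)\}$ for all $u\geq0$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Fix $s\in[0,\bar s)$, and let $D$, $K$, $S_k$, and $x=x(s)$ be as in Section \ref{sec:ladder}. For an arbitrary programme and equilibrium, put
\[
 z=\frac Zn,\qquad y=\E z,\qquad v=\frac{\E V}n,\qquad B_R=\frac1{2n}\sum_i\E[I_is_i].
\]
By \eqref{eq:accounts}, $e=y/2+v$ and $B\geq B_R+s_0v$.

\subsection{A family of late rules}

For integers $k\geq0$ and $\xi>0$, define
\[
 f_k(\xi)=\min\left\{1,\frac{(t^k/\xi-t)_+}{1-t}\right\},\qquad f_k(0)=1.
\]
This function equals one on $[0,t^k]$, equals zero on $[t^{k-1},\infty)$, and decreases in between. It has Lipschitz constant $t^{-k}/(1-t)$, and
\begin{equation}
 f_0=1\text{ on }[0,1],\qquad f_k(\xi/t)=f_{k+1}(\xi).\label{eq:shift}
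\end{equation}
Almost everywhere, $\xi|f_k'(\xi)|\leq1/(1-t)$. Integrating from $z$ to $z+h$ gives
\begin{equation}
 zf_k(z+h)\geq zf_k(z)-\frac h{1-t}\qquad(z,h\geq0).\label{eq:displace}
\end{equation}
For $0<z\leq1$ and $k\geq1$, the quantity $(1-t)t^{-k}f_k(z)$ is the length of $[t^{1-k},t^{-k}]\cap[1,1/z]$. These lengths sum to at most $1/z-1$. Hence, for all $z\in[0,1]$,
\begin{equation}
 z+(1-t)\sum_{k=1}^Kt^{-k}zf_k(z)\leq1.\label{eq:partition}
\end{equation}

\subsection{The incentives of responsive users}

Fix $0\leq k<K$. Consider the rule that declines with probability $f_k(\xi_i)$, where $\xi_i=N_{-i}/\{(1-q)n\}$. By Lemma \ref{lem:wait}, its value in \eqref{eq:Gamma} is at most $D(s_i)$ after every offer at which $i$ may be responsive. Given her offer, her plan is independent of $N_{-i}$ in each state. Averaging over offers and users gives
\begin{equation}
 \frac1n\sum_i\big\{\E_0[I_if_k(\xi_i)]-\kappa^{-1}\E_1[I_if_k(\xi_i)]\big\}
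 \leq D(0)y+\frac{2B_R}{\Lambda}.\label{eq:obedience}
\end{equation}

Condition on all plans, whose distribution is the same in both states. For a responsive user, $N_{-i}=V+X$, where $X$ is binomial with parameters $Z-1$ and $a_\theta$. Thus $\E|X-a_\theta Z|\leq1+\sqrt n/2\leq2\sqrt n$. Put $h=V/\{(1-q)n\}$. The mean distance of $\xi_i$ from $z+h$ in state zero, and from $z/t+h$ in state one, is at most $2/\{(1-q)\sqrt n\}$.

Replacing $\xi_i$ by these two values changes the left side of \eqref{eq:obedience} by at most $C_1/\sqrt n$, where
\[
 C_1=\frac{2(1+\kappa^{-1})t^{-K}}{(1-t)(1-q)}.
\]
After the replacement, that side equals $\E[zf_k(z+h)-\kappa^{-1}zf_k(z/t+h)]$. Apply \eqref{eq:displace} to the first term. For the second, monotonicity and \eqref{eq:shift} give $f_k(z/t+h)\leq f_{k+1}(z)$. With $J_k=\E[zf_k(z)]$, we obtain
\begin{equation}
 J_k-\kappa^{-1}J_{k+1}\leq\Psi:=D(0)y+\frac{2B_R}{\Lambda}+\frac v{(1-t)(1-q)}+\frac{C_1}{\sqrt n}
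 \qquad(0\leq k<K).\label{eq:J}
\end{equation}

\subsection{A bound on spending}

By \eqref{eq:shift}, $J_0=y$. Induction in \eqref{eq:J} gives, for $1\leq k\leq K$,
\[
 J_k\geq\kappa^k\left(y-\frac{\Psi}{d_k}\right)=yS_k-(\Psi-Dy)\frac{\kappa^k}{d_k}.
\]
Define the positive constants
\[
 A_k=(1-t)\left(\frac c{1-c}\right)^k,\quad H=\sum_{k=1}^K\frac{A_k}{d_k},\quad
 \mu=s+\frac{\Lambda}{xH},\quad \omega=\frac{\delta c}{2(1-t)}.
\]
Take expectations in \eqref{eq:partition}, and use \eqref{eq:x} and $\kappa/t=c/(1-c)$. This yields $1\geq y/x-H(\Psi-Dy)$, or
\[
 \Psi-Dy\geq\frac{y-x}{xH}.
\]
Multiply by $\Lambda/2$ and use $\Lambda\{D-D(0)\}=s$. With $C_2=\Lambda C_1/2$, the result is
\[
 B_R\geq\frac{sx}2+\mu\,\frac{y-x}2-\omega v-\frac{C_2}{\sqrt n}.
\]
Since $y/2=e-v$ and $B\geq B_R+s_0v$, every equilibrium of every programme satisfies
\begin{equation}
 B\geq\frac{sx}2+\mu\left(e-\frac x2\right)-(\mu+\omega-s_0)v-\frac{C_2}{\sqrt n}.\label{eq:master}
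\end{equation}

\subsection{Completion of the proof}

For (i), take $s=0$ in \eqref{eq:master} and use $v\leq B/s_0$. Then
\[
 \mu\left(e-\frac{x(0)}2\right)\leq\left(1+\frac{\mu+\omega}{s_0}\right)B+\frac{C_2}{\sqrt n},
\]
which is the claim because $\mu>0$.

For (ii), it suffices to show that $(\mu+\omega-s_0)v\leq0$. If all rebates are below $s_0$, then $v=0$ by Lemma \ref{lem:wait}. Suppose instead that $q\geq9/10$. Equation \eqref{eq:x} reads $1/x=1+\sum_{k=1}^KA_k-DH$, and $H\geq\sum_{k=1}^KA_k\geq A_1$. Hence $1/(xH)\leq1/A_1+1-D$. Since $s+\Lambda(1-D)=\bar s$,
\[
 \mu+\omega\leq\bar s+\frac{\delta\{(1-c)(1-q)+c/2\}}{1-t}.
\]
Now $\bar s\leq c/10$ and $1/(1-t)\leq9/8$. Using $c>1/2$, we conclude that
\[
 \mu+\omega\leq\frac{11}{20}c+\frac9{80}<c-\frac1{10}\leq s_0.
\]
This proves (ii).\qed

\end{document}
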